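# On the strong convergence of Lagrange multipliers in an inertial hybrid method for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial hybrid method of Wang, Shi and Guo for the split equality problem has no dual variable. We ask whether it nevertheless finds the Lagrange multiplier of the constraint $Ax=By$. The coefficients of its projection step define a dual sequence $\lambda_n$ and a scalar sequence $\sigma_n$, at no cost in operator evaluations. Suppose that a multiplier exists and that the step sizes do not exceed a fixed fraction of the self-adaptive bound. No constraint qualification is imposed. For affine constraint sets in Hilbert spaces, steps bounded away from zero, and small or safeguarded inertia, we prove that $\lambda_n$ converges in norm to the multiplier of least norm. For arbitrary closed convex sets in $p$-uniformly convex and uniformly smooth Banach spaces, the same holds under an adaptive rule with vanishing steps and safeguarded inertia. In that case $\sigma_n$ is asymptotically equal to the unknown optimality gap. An example shows that, for general convex sets and nonvanishing steps, $\lambda_n$ can oscillate or converge only weakly.

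**Keywords:** split equality problem; hybrid projection method; inertial technique; Lagrange multiplier; a posteriori error estimate

**Mathematics Subject Classification:** 47J25, 90C25, 90C46

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed and convex, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP), posed by Moudafi [13] in Hilbert spaces, asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
It describes two subsystems that have to agree on an interface, as in domain decomposition and in games [4]. With $S=C\times Q$ and $G=[A,-B]$, its solution set is $\Gamma=S\cap\ker G$.

Wang, Shi and Guo [16] combined the hybrid projection step of Haugazeau [11] (see [5] for Banach spaces) with inertia and a self-adaptive step size. In the notation of Section 2, their method is
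$$\begin{cases}
u_n=J^{-1}[Jw_n+\alpha_n(Jw_n-Jw_{n-1})],\\
z_n=\Pi_SJ^{-1}[Ju_n-\rho_nG^*J_3Gu_n],\\
D_n=\{v:\Delta_p(v,z_n)\le\Delta_p(v,u_n)\},\\
W_n=\{v:\langle Jw_0-Jw_n,v-w_n\rangle\le0\},\\
w_{n+1}=\Pi_{D_n\cap W_n}(w_0).
\end{cases}\tag{1.2}$$
In $p$-uniformly convex and uniformly smooth spaces, they proved strong convergence to the solution of
$$\min\{\Delta_p(v,w_0):v\in S,\ Gv=0\}. \tag{1.3}$$

Problem (1.3) has a second unknown, the Lagrange multiplier of the constraint $Gv=0$. In domain decomposition it is the flux through the interface, and the multiplier of least norm measures the sensitivity of the optimal value [6]. Each step of (1.2) computes a vector $J_3Gu_n\in E_3^*$ and two Karush–Kuhn–Tucker coefficients, and these can be accumulated into a sequence $\lambda_n\in E_3^*$. This suggests the following question.

*Does $\lambda_n$ converge in norm to a multiplier, and if so, to which one?*

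Primal convergence does not settle this. Even for $S=E_1\times E_2$ it only gives convergence of $G^*\lambda_n$, and the range of $G$ need not be closed.

Alotaibi et al. [1] and Combettes and Nguyen [8] obtained strong primal-dual convergence by running Haugazeau's scheme in a primal-dual space. Theirs is a different iteration, and its convergence theory requires a Kuhn–Tucker point, which (1.2) does not. In finite dimensions, dual convergence of penalty methods is known under hypotheses that include Slater's condition [2]. Boundedness of the multipliers is known for an augmented Lagrangian method under an error bound [3], and for interior point methods whenever a multiplier exists [10]. For Haugazeau's method itself, Pang [14] gave a priori primal estimates under linear regularity, with constants that depend on the regularity modulus. We know of no published result on norm convergence of $\lambda_n$.

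We answer the question as follows. Assume that a multiplier exists and that the steps do not exceed a fixed fraction $\theta<1$ of the self-adaptive bound.

- In the Banach spaces of [16], under an adaptive rule with vanishing steps and safeguarded inertia, $\lambda_n$ converges in norm to the multiplier of least norm. Moreover, a computable number $\sigma_n$ is asymptotically equal to the optimality gap (Theorem 3.6).
- In Hilbert spaces with affine $C$ and $Q$, the same norm convergence holds with steps bounded away from zero, provided the inertia is small or safeguarded (Theorem 3.9).
- For general convex sets and steps bounded away from zero, norm convergence can fail, even in Hilbert space and without inertia (Example 5.1).

Section 2 collects the tools and Section 3 proves the two convergence theorems. Section 4 applies the estimates to stopping rules and to interface fluxes. Section 5 contains the counterexample.

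## 2. Preliminaries

Let $1<q\le2\le p$ with $1/p+1/q=1$, and let $E$ be $p$-uniformly convex and uniformly smooth. The duality mapping $J:E\to E^*$ is the derivative of $\frac1p\|\cdot\|^p$, so $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. It is a bijection, and both $J$ and $J^{-1}$ are uniformly continuous on bounded sets [7].

The Bregman distance
$$\Delta_p(x,y)=\tfrac1p\|x\|^p+\tfrac1q\|y\|^p-\langle Jy,x\rangle$$
satisfies
$$\Delta_p(x,y)+\Delta_p(y,z)-\Delta_p(x,z)=\langle Jz-Jy,x-y\rangle. \tag{2.1}$$
For a nonempty closed convex set $S$, the Bregman projection $\Pi_Sx$ is the minimizer of $\Delta_p(\cdot,x)$ over $S$. It satisfies [15]
$$\langle Jx-J\Pi_Sx,v-\Pi_Sx\rangle\le0,\qquad v\in S. \tag{2.2}$$

**Lemma 2.1** ([17])**.** *There is $c_q>0$ such that*
$$\|\xi+\eta\|^q\le\|\xi\|^q+q\langle\eta,J^{-1}\xi\rangle+c_q\|\eta\|^q,\qquad \xi,\eta\in E^*.$$

Combining this with Young's inequality $\frac1p\|x\|^p\ge\langle Jy+\eta,x\rangle-\frac1q\|Jy+\eta\|^q$ gives
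$$\Delta_p(x,y)\ge\langle\eta,x-y\rangle-\tfrac{c_q}{q}\|\eta\|^q,\qquad\eta\in E^*. \tag{2.3}$$
Maximizing over $\eta$, we get
$$\Delta_p(x,y)\ge\tau\|x-y\|^p,\qquad\tau=c_q^{1-p}/p. \tag{2.4}$$
In Hilbert spaces we always take $p=q=2$ and $c_2=1$. Then $J=I$ and $\Delta_2(x,y)=\frac12\|x-y\|^2$.

We use two more standard facts. In a uniformly convex space, weak convergence together with convergence of the norms implies strong convergence. If nonnegative numbers satisfy $m_n\le m_0+\sum_{k<n}t_km_k$ for all $n$, then $m_n\le m_0\exp(\sum_{k<n}t_k)$ (the discrete Gronwall inequality).

## 3. Main results

We work under these standing assumptions.

- $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth. So is $E=E_1\times E_2$, with the norm $(\|x\|^p+\|y\|^p)^{1/p}$.
- $E_3$ is uniformly smooth, and $J_3$ is its duality mapping with exponent $p$.
- $\Gamma\neq\emptyset$ and $w_0\in S\setminus\Gamma$.

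Put $f=\Delta_p(\cdot,w_0)$, $w^*=\Pi_\Gamma(w_0)$ and $f^*=f(w^*)>0$. The set of Lagrange multipliers is
$$\Lambda=\{\lambda\in E_3^*: f(v)+\langle\lambda,Gv\rangle\ge f^*\ \text{for all } v\in S\}.$$
It is closed and convex, and $E_3^*$ is uniformly convex. So if $\Lambda\ne\emptyset$, it has a unique element $\lambda^\dagger$ of least norm. Taking $v=w_0$ shows that $\lambda^\dagger\neq0$.

The sets $D_n$ and $W_n$ are given by $h_n\le0$ and $\ell_n\le0$, for the affine functions
$$h_n(v)=\Delta_p(v,z_n)-\Delta_p(v,u_n),\qquad \ell_n(v)=\langle Jw_0-Jw_n,v-w_n\rangle.$$

**Algorithm 3.1.** Fix $\theta\in(0,1)$, and set $w_{-1}=w_0$, $\lambda_0=0$, $\sigma_0=0$. For $n\ge0$ perform (1.2), with a bounded real sequence $\{\alpha_n\}$ and steps $\rho_n>0$ such that
$$\theta_n:=\frac{c_q\rho_n^{q-1}\|G^*J_3Gu_n\|^q}{q\|Gu_n\|^p}\le\theta\qquad(\theta_n:=0\text{ if }Gu_n=0). \tag{3.1}$$
Let $a_n,b_n\ge0$ be any Karush–Kuhn–Tucker coefficients of the last projection, that is,
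$$Jw_0-Jw_{n+1}=a_n(Jw_0-Jw_n)+b_n(Ju_n-Jz_n),\qquad a_n\ell_n(w_{n+1})=b_nh_n(w_{n+1})=0. \tag{3.2}$$
With $\mu_n=\rho_nJ_3Gu_n$ and $s_n=\Delta_p(z_n,u_n)+\langle G^*\mu_n,z_n\rangle$, update
$$\lambda_{n+1}=a_n\lambda_n+b_n\mu_n,\qquad\sigma_{n+1}=a_n\sigma_n+b_ns_n. \tag{3.3}$$

Condition (3.1) is the step size bound of [16], with a multiplicative margin in place of the additive one. We write $\delta_n=f^*-f(w_n)$ for the optimality gap. With $c_{k,n}=b_ka_{k+1}\cdots a_{n-1}\ge0$, the recursions give
$$(\lambda_n,\ \sigma_n,\ Jw_0-Jw_n)=\sum_{k<n}c_{k,n}\,(\mu_k,\ s_k,\ Ju_k-Jz_k). \tag{3.4}$$

### 3.1. Banach spaces

**Lemma 3.2.** *At each step, $h_n(v)\le\langle\mu_n,Gv\rangle-s_n$ for all $v\in S$, and*
$$s_n\ge(1-\theta_n^{1/q})\big(\Delta_p(z_n,u_n)+\rho_n\|Gu_n\|^p\big). \tag{3.5}$$

*Proof.* For $v\in S$, (2.1) and (2.2) give
$$h_n(v)=\langle Ju_n-Jz_n,v-z_n\rangle-\Delta_p(z_n,u_n)\le\langle G^*\mu_n,v-z_n\rangle-\Delta_p(z_n,u_n),$$
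which is the first claim.

If $Gu_n=0$, then (3.5) is an equality. Otherwise $t=\theta_n^{1/q}$ is positive, because $\langle G^*J_3Gu_n,u_n\rangle>0$. Apply (2.3) with $\eta=-G^*\mu_n/t$ and multiply by $t$. Since $\frac{c_q}q\|G^*\mu_n\|^q=t^q\rho_n\|Gu_n\|^p$, we obtain
$$t\Delta_p(z_n,u_n)\ge\langle G^*\mu_n,u_n-z_n\rangle-t\rho_n\|Gu_n\|^p.$$
As $\langle G^*\mu_n,u_n\rangle=\rho_n\|Gu_n\|^p$, this is (3.5). □

**Lemma 3.3.** *Algorithm 3.1 is well defined, $\sigma_n>0$ for $n\ge1$, and for all $n\ge0$*
$$f(v)+\langle\lambda_n,Gv\rangle\ge f(w_n)+\sigma_n+\Delta_p(v,w_n),\qquad v\in S, \tag{3.6}$$
$$\sigma_n+\tau\|w_n-w^*\|^p\le\delta_n,\qquad\Delta_p(w_{n+1},w_n)\le\delta_n-\delta_{n+1}. \tag{3.7}$$

*Proof.* We show by induction that $\ell_n(v)\le\langle\lambda_n,Gv\rangle-\sigma_n$ on $S$, with $\sigma_n\ge0$. This is clear for $n=0$.

Suppose that it holds for $n$. Together with Lemma 3.2 it gives $\Gamma\subset D_n\cap W_n$, so $w_{n+1}$ exists. The two constraints are affine, so coefficients satisfying (3.2) exist by Farkas' lemma. We have
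$$\ell_{n+1}=a_n\ell_n+b_nh_n, \tag{3.8}$$
because both sides are affine, have the same derivative and vanish at $w_{n+1}$. Lemma 3.2 now completes the induction.

By (2.1),
$$f(v)=f(w_n)+\Delta_p(v,w_n)-\ell_n(v),\qquad v\in E, \tag{3.9}$$
and (3.6) follows. Taking $v=w^*$ in (3.6) and $v=w_{n+1}$ in (3.9) gives (3.7).

Since $Gw_0\ne0$, we have $h_0(w^*)\le-s_0<0$. Hence $z_0\neq w_0$, so $w_0\notin D_0$ and $f(w_n)\ge f(w_1)>0$ for $n\geq1$. If $\sigma_n$ were zero, then by (3.4) and (3.5) each $k<n$ would have $c_{k,n}=0$ or $u_k=z_k$. This would force $w_n=w_0$, a contradiction. □

The first half of the next proof follows [16].

**Lemma 3.4.** *We have $\|u_n-w_n\|\to0$, $\|z_n-w_n\|\to0$ and $\rho_n\|Gu_n\|^p\to0$. Suppose that $\liminf\|Gu_n\|=0$, which holds in particular if $\inf\rho_n>0$. Then:*

*(i) $\delta_n\to0$ and $w_n\to w^*$;*

*(ii) every weak cluster point of $\{\lambda_n\}$ lies in $\Lambda$. Hence $\|\lambda_n\|\to\infty$ if $\Lambda=\emptyset$, and $\liminf\|\lambda_n\|\ge\|\lambda^\dagger\|$ otherwise.*

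*Proof.* By (3.7), $\{w_n\}$ is bounded and $w_{n+1}-w_n\to0$. Uniform continuity of $J$ and $J^{-1}$ on bounded sets gives $u_n-w_n\to0$. Next, $\Delta_p(w_{n+1},z_n)\le\Delta_p(w_{n+1},u_n)\to0$, so $z_n-w_n\to0$. Therefore
$$s_n\le\Delta_p(w^*,u_n)-\Delta_p(w^*,z_n)\to0,$$
and (3.5) gives $\rho_n\|Gu_n\|^p\to0$.

If $\liminf\|Gu_n\|=0$, then $\{w_n\}$ has a weak cluster point $v\in\Gamma$. Weak lower semicontinuity gives $f^*\le f(v)\le\lim f(w_n)$, and (i) follows from (3.7). For (ii), pass to the limit in (3.6) and use the reflexivity of $E_3^*$. □

The next lemma compares the slack $s_k$ of a cut with the gap. A related comparison is used for interior point methods in [10].

**Lemma 3.5.** *(i) Let $\Lambda\neq\emptyset$ and $\nu=Jw_0-Jw^*-G^*\lambda^\dagger$. Then*
$$f^*-f(u_k)\le\langle\lambda^\dagger,Gu_k\rangle+\langle\nu,u_k-z_k\rangle. \tag{3.10}$$
*(ii) If $\delta_k\|\mu_k\|\le K_ks_k$ for all $k$, with $K_k\ge0$, then*
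$$\frac{\delta_n}{\sigma_n}\|\lambda_n\|\le\max_{k<n}\frac{\delta_n}{\delta_k}K_k,\qquad n\ge1. \tag{3.11}$$

*Proof.* (i) Convexity gives $f^*-f(u_k)\le\langle G^*\lambda^\dagger+\nu,u_k-w^*\rangle$. The point $w^*$ minimizes $f+\langle\lambda^\dagger,G\,\cdot\rangle$ over $S$, so $\langle\nu,z_k-w^*\rangle\le0$. Since $Gw^*=0$, (3.10) follows.

(ii) By (3.4), $\|\lambda_n\|\le\sum_{k<n}c_{k,n}s_kK_k/\delta_k$, while $\sum_{k<n}c_{k,n}s_k=\sigma_n$. □

To keep $u_n$ from overshooting the optimal level, we use the safeguard
$$f(u_n)\le f(w_n)+\kappa_n\sigma_n,\qquad0\le\kappa_n<1. \tag{3.12}$$
It involves only known quantities and always holds for $\alpha_n=0$. If $\kappa_n>0$, it holds for all sufficiently small $|\alpha_n|$, so it can be enforced by backtracking. By (3.7), it implies $f^*-f(u_n)\ge(1-\kappa_n)\delta_n$.

**Rule (R).** Fix $\kappa_0\in(0,1)$. At step $n$, choose $\alpha_n$ satisfying (3.12), and let $\rho_n$ be the largest number in $(0,\kappa_n]$ satisfying (3.1). Set $\kappa_{n+1}=\kappa_n/2$ if $\|Gu_n\|+\|u_n-z_n\|\le\kappa_n$, and $\kappa_{n+1}=\kappa_n$ otherwise.

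This rule does not use $\|G\|$.

**Theorem 3.6.** *For Algorithm 3.1 with Rule (R), $w_n\to w^*$. If $\Lambda=\emptyset$, then $\|\lambda_n\|\to\infty$. If $\Lambda\ne\emptyset$, then*
$$\|\lambda_n-\lambda^\dagger\|\to0,\qquad\frac{\sigma_n}{\delta_n}\to1,\qquad\|w_n-w^*\|^p=o(\sigma_n).$$

*Proof.* Note that $\theta_n\le\frac{c_q}q\|G\|^q\rho_n^{q-1}$. If $\kappa_n$ were eventually constant, we would therefore have $\inf\rho_n>0$. Lemma 3.4 would then give $\|Gu_n\|+\|u_n-z_n\|\to0$, forcing another halving. So there are infinitely many halvings. Consequently $\kappa_n,\rho_n,\theta_n\to0$ and $\liminf\|Gu_n\|=0$, and Lemma 3.4 gives the first two claims.

Let $\Lambda\ne\emptyset$, and multiply (3.10) by $\|\mu_k\|=\rho_k\|Gu_k\|^{p-1}$. By (2.4),
$$\|\mu_k\|\,\|u_k-z_k\|\le(\rho_k/\tau)^{1/p}\big(\rho_k\|Gu_k\|^p\big)^{1/q}\Delta_p(z_k,u_k)^{1/p}.$$
Using (3.5) and (3.12), we obtain $\delta_k\|\mu_k\|\le K_ks_k$ with
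$$K_k=\frac{\|\lambda^\dagger\|+\|\nu\|(\rho_k/\tau)^{1/p}}{(1-\kappa_k)(1-\theta_k^{1/q})}\longrightarrow\|\lambda^\dagger\|.$$
In (3.11) we have $\delta_n/\delta_k\le1$, and this ratio tends to zero for each fixed $k$. Hence
$$\limsup_{n\to\infty}\frac{\delta_n}{\sigma_n}\|\lambda_n\|\le\|\lambda^\dagger\|.$$
On the other hand, $\delta_n/\sigma_n\ge1$ and $\liminf\|\lambda_n\|\ge\|\lambda^\dagger\|>0$. Thus $\delta_n/\sigma_n\to1$ and $\|\lambda_n\|\to\|\lambda^\dagger\|$.

Every weak cluster point of $\{\lambda_n\}$ is now a multiplier of norm at most $\|\lambda^\dagger\|$, so it equals $\lambda^\dagger$. Uniform convexity of $E_3^*$ gives norm convergence. The last claim follows from (3.7). □

### 3.2. Hilbert spaces and nonvanishing steps

If the steps do not vanish, the constants $K_k$ above do not tend to $\|\lambda^\dagger\|$, and a different argument is needed. In this subsection we assume:

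**(H)** The three spaces are Hilbert spaces, $C$ and $Q$ are closed affine subspaces, $\inf\rho_n>0$, and one of the following holds for all $n$.

- (I1) $0\le\alpha_n\le\sqrt{2/(1+\sqrt\theta)}-1$. In this case put $\chi=1/(1+\sqrt\theta)$.
- (I2) The safeguard (3.12) holds with a constant $\kappa_n=\kappa<1$. In this case put $\chi=1-\kappa$.

Let $V=S-w^*$, let $P_V$ be the orthogonal projection onto $V$, and put $T=GP_V$, $r_n=Gu_n$ and $\beta_n=b_n\rho_n$. Induction using (3.2) shows that all iterates lie in $S$, and that
$$z_n=u_n-\rho_nT^*r_n,\qquad w_0-w_n=T^*\lambda_n,\qquad r_n=T(u_n-w^*). \tag{3.13}$$
Also $\Lambda=\{\lambda:T^*\lambda=w_0-w^*\}$, so $\lambda^\dagger\perp\ker T^*$ when $\Lambda\neq\emptyset$. Since $\|T^*r_n\|\le\|G^*r_n\|$, condition (3.1) gives
$$h_n(u_n)=\tfrac12\rho_n^2\|T^*r_n\|^2\le\theta\rho_n\|r_n\|^2,\qquad s_n=\rho_n\|r_n\|^2-h_n(u_n)\ge(1-\theta)\rho_n\|r_n\|^2. \tag{3.14}$$

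Put $d_n=w_n-w_{n-1}$ and $\pi_n=\delta_{n-1}-\delta_n$, where $\delta_{-1}=\delta_0$. Then $\frac12\|d_n\|^2\le\pi_n$ by (3.7), and
$$\langle w_n-w_0,d_n\rangle=\pi_n+\tfrac12\|d_n\|^2\in[0,2\pi_n].$$
Since $u_n=w_n+\alpha_nd_n$, it follows that $\ell_n(u_n)\le0$ when $\alpha_n\ge0$, and that
$$|\ell_n(u_n)|\le2|\alpha_n|\pi_n,\qquad|f(u_n)-f(w_n)|\le(2|\alpha_n|+\alpha_n^2)\pi_n. \tag{3.15}$$

**Lemma 3.7.** *Under (H), $f^*-f(u_n)\ge\chi\delta_n$ for all $n$.*

*Proof.* Only case (I1) needs proof. There $2\alpha_n+\alpha_n^2\le(1-\sqrt\theta)/(1+\sqrt\theta)$. Suppose that $\delta_n\ge(1-\sqrt\theta)\delta_{n-1}$, which is true for $n=0$. Then $\pi_n\le\sqrt\theta\,\delta_n/(1-\sqrt\theta)$, and (3.15) gives
$$f^*-f(u_n)\ge\delta_n-\frac{\sqrt\theta}{1+\sqrt\theta}\,\delta_n=\chi\delta_n.$$

Consider $v=(1-\theta)u_n+\theta w^*$. It lies in $W_n$, because $u_n$ and $w^*$ do. It lies in $D_n$, because $h_n(v)\le(1-\theta)h_n(u_n)-\theta s_n\le0$ by (3.14). Hence $f(w_{n+1})\le f(v)\le(1-\theta)f(u_n)+\theta f^*$. This gives
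$$\delta_{n+1}\ge(1-\theta)\chi\delta_n=(1-\sqrt\theta)\delta_n,$$
which closes the induction. □

Below, $\lesssim$ denotes inequality up to a constant that may depend on the problem and the parameters, but not on the indices. The second estimate of the next lemma is the key step: it bounds the sum of all dual step sizes.

**Lemma 3.8.** *Assume (H) and $\Lambda\ne\emptyset$. Then for $n\ge1$*
$$\delta_n\|\lambda_n\|\le\frac{\|\lambda^\dagger\|}{\chi(1-\theta)}\,\sigma_n,\qquad\sum_{k<n}\beta_k\lesssim\frac1{\delta_n}, \tag{3.16}$$
*and $c_{k,n}\lesssim b_k$ for $k<n$.*

*Proof.* By Lemma 3.7 and convexity,
$$\chi\delta_k\le\langle w_0-w^*,u_k-w^*\rangle=\langle\lambda^\dagger,r_k\rangle\le\|\lambda^\dagger\|\,\|r_k\|. \tag{3.17}$$
In view of (3.14), Lemma 3.5(ii) applies with $K_k=\|\lambda^\dagger\|/(\chi(1-\theta))$. This gives the first estimate.

For $n\ge1$ we have $\|T\|\,\|\lambda_n\|\ge\|w_n-w_0\|\ge\|w_1-w_0\|>0$, so $\delta_n\lesssim\sigma_n$. Since $\sigma_{j+1}\ge a_j\sigma_j$,
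$$a_k\cdots a_{n-1}\le\sigma_n/\sigma_k\le\delta_k/\sigma_k\lesssim1,\qquad1\le k<n.$$
In particular $c_{k,n}\lesssim b_k$, and $a_n\lesssim1$ for $n\ge1$.

Now let $n\ge1$. Evaluate (3.8) at $u_n$, and use (3.9) and (3.14):
$$\tfrac12\rho_n\beta_n\|T^*r_n\|^2=f(w_{n+1})-f(u_n)+\tfrac12\|\alpha_nd_n-d_{n+1}\|^2-a_n\ell_n(u_n).$$
By (3.15) and $\inf\rho_n>0$,
$$\beta_n\|T^*r_n\|^2\lesssim\pi_n+\pi_{n+1}. \tag{3.18}$$

We next replace $T^*r_n$ by $r_n$, although $T^*$ need not be bounded below. By (3.2),
$$\|w_n-w_0\|\le\|w_{n+1}-w_0\|\le a_n\|w_n-w_0\|+\beta_n\|T^*r_n\|,$$
so $1-a_n\le\beta_n\|T^*r_n\|/\|w_1-w_0\|$. Also $\sigma_n\le\delta_n\lesssim\|r_n\|$ by (3.17). Hence, for a constant $L_1$,
$$\begin{aligned}(1-\theta)\beta_n\|r_n\|^2\le b_ns_n&=\sigma_{n+1}-\sigma_n+(1-a_n)\sigma_n\\&\le\sigma_{n+1}-\sigma_n+L_1\beta_n\|T^*r_n\|\,\|r_n\|.\end{aligned}$$
Young's inequality and (3.18) give a constant $L_2$ such that
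$$\tfrac12(1-\theta)\beta_n\|r_n\|^2\le\sigma_{n+1}-\sigma_n+L_2(\pi_n+\pi_{n+1}).$$
Since $\sigma_n\to0$, the sum of the right-hand sides over $n>m$ is at most $2L_2\delta_m$. In addition, $(1-\theta)\beta_m\|r_m\|^2\le\sigma_{m+1}\le\delta_m$. With (3.17) we conclude that
$$\sum_{k\ge m}\beta_k\delta_k^2\lesssim\delta_m,\qquad m\ge0. \tag{3.19}$$

Finally, fix $n$ and let $I_j=\{k<n:2^j\delta_n\le\delta_k<2^{j+1}\delta_n\}$ for $j\ge0$. If $I_j\ne\emptyset$, then (3.19) with $m=\min I_j$ gives $\sum_{k\in I_j}\beta_k\lesssim2^{-j}/\delta_n$. Summing over $j$ proves the second estimate. □

**Theorem 3.9.** *For Algorithm 3.1 under (H), $w_n\to w^*$. If $\Lambda=\emptyset$, then $\|\lambda_n\|\to\infty$. If $\Lambda\neq\emptyset$, then*
$$\|\lambda_n-\lambda^\dagger\|\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\sigma_n}{\delta_n}\ge\chi(1-\theta).$$

*Proof.* Everything except the norm convergence of $\lambda_n$ follows from Lemma 3.4 and (3.16). For the norm convergence we split the spectrum, as is customary in regularization theory [9].

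Let $P_t$ be the spectral projection of $TT^*$ for $[0,t]$, where $t>0$. Put $\xi_k=\lambda_k-\lambda^\dagger$ and $\xi_{-1}=\xi_0$. By (3.13),
$$T^*\xi_k=w^*-w_k,\qquad r_k=-TT^*\big((1+\alpha_k)\xi_k-\alpha_k\xi_{k-1}\big).$$

For the lower part of the spectrum, set $m_n=\max_{k\le n}\|P_t\xi_k\|$. Then $m_0=\|P_t\lambda^\dagger\|$ and $\|P_tr_k\|\le t(1+2|\alpha_k|)m_k$. We have $\xi_n=-\lambda^\dagger+\sum_{k<n}c_{k,n}\rho_kr_k$, with $c_{k,n}\rho_k\lesssim\beta_k$. So there is $L_3$, independent of $n$ and $t$, such that
$$m_n\le m_0+L_3t\sum_{k<n}\beta_km_k.$$
Gronwall's inequality and (3.16) give $\|P_t\xi_n\|\le e^{Lt/\delta_n}\|P_t\lambda^\dagger\|$, where $L$ is independent of $n$ and $t$.

For the upper part, (3.7) gives
$$t\|(I-P_t)\xi_n\|^2\le\|T^*\xi_n\|^2=\|w_n-w^*\|^2\le2\delta_n.$$
Choosing $t=M\delta_n$, we obtain for every $M>0$
$$\|\lambda_n-\lambda^\dagger\|^2\le e^{2LM}\|P_{M\delta_n}\lambda^\dagger\|^2+\frac2M.$$
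Since $\lambda^\dagger\perp\ker TT^*$, we have $P_t\lambda^\dagger\to0$ as $t\downarrow0$. Let $n\to\infty$ and then $M\to\infty$. □

**Remark 3.10.**

(1) Neither theorem assumes a closed range, an interior point, an error bound, or uniqueness of the multiplier.

(2) Under (I1), the sequences $\lambda_n$ and $\sigma_n$ do not influence the iteration, so Theorem 3.9 concerns method (1.2) as it stands. For $\theta=1/8$ it allows $0\le\alpha_n\le0.21$. We do not claim that the bound in (I1) is optimal.

(3) Carrying dual information along with an aggregated cut, as in (3.3), is a familiar device in bundle methods [12]. The contribution here is the convergence analysis.

## 4. Applications

### 4.1. A stopping rule

The experiments in [16] are stopped by the size of $w_{n+1}-w_n$ or of $w_n-\Pi_Sw_n$. Either quantity can vanish while $w_n\ne w^*$. In contrast, $\sigma_n$ is always a positive lower bound for $\delta_n$ when $n\ge1$. If $\Lambda\neq\emptyset$, it also eventually bounds the error in the settings of Theorems 3.6 and 3.9. For instance, under (H) with (I1), Theorem 3.9 and (3.7) give
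$$\limsup_{n\to\infty}\frac{\|w_n-w^*\|^2}{\sigma_n}\le\frac{2\sqrt\theta}{1-\sqrt\theta}.$$
A constant that is independent of the problem is also available for general convex sets and a constant step.

**Theorem 4.1.** *Let the three spaces be Hilbert spaces and let $\Lambda\neq\emptyset$. Run Algorithm 3.1 with $\rho_n=\rho$, where $\rho\|G\|^2\le2\theta$, and suppose that (3.12) holds with $\kappa_n=\kappa<1$. Then*
$$\limsup_{n\to\infty}\frac{\|w_n-w^*\|^2}{2\sigma_n}\le\limsup_{n\to\infty}\frac{\delta_n}{\sigma_n}\le\frac3{(1-\kappa)(1-\sqrt\theta)}.$$

*Proof.* Define a norm on $E_3\times E$ by $N(\lambda,g)^2=\|\lambda\|^2/\rho+\|g\|^2/2$. Put $N_k=N(\mu_k,u_k-z_k)$ and $N_*=N(\lambda^\dagger,w_0-w^*)$. By (3.5), $s_k\ge(1-\sqrt\theta)N_k^2$. Moreover,
$$\|\nu\|\le\|w_0-w^*\|+\sqrt{2/\rho}\,\|\lambda^\dagger\|\le2N_*.$$
So (3.10), (3.12) and the Cauchy–Schwarz inequality give
$$(1-\kappa)\delta_k\le\big(\|\lambda^\dagger\|^2/\rho+2\|\nu\|^2\big)^{1/2}N_k\le3N_*N_k.$$
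By (3.4) and $\delta_n\le\delta_k$ for $k<n$,
$$(1-\kappa)\,\delta_n\,N(\lambda_n,w_0-w_n)\le3N_*\sum_{k<n}c_{k,n}N_k^2\le\frac{3N_*\sigma_n}{1-\sqrt\theta}.$$
Lemma 3.4 gives $\liminf N(\lambda_n,w_0-w_n)\ge N_*>0$, which proves the second inequality. The first is (3.7). □

These upper bounds are asymptotic. We do not provide a computable index from which they hold.

### 4.2. Interface fluxes

Let $\Omega_1\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain with boundary $\Sigma$ and outer normal $\mathbf n$, and let $\Omega_2=\mathbb R^d\setminus\overline{\Omega_1}$. For $g\in L^2(\mathbb R^d)$, let $U\in H^2(\mathbb R^d)$ solve $U-\operatorname{div}\nabla U=g$.

Take $C=E_1=H^1(\Omega_1)$, $Q=E_2=H^1(\Omega_2)$ and $E_3=L^2(\Sigma)$, and let $A$ and $B$ be the trace operators. Let $w_0$ solve the two uncoupled Neumann problems, that is, $\langle w_0,v\rangle=\int gv$ for all $v\in E$. Assume that $w_0\notin\Gamma$.

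**Corollary 4.2.** *If the steps and the inertia in Algorithm 3.1 satisfy (H), then $w_n\to U$ in $E$ and $\lambda_n\to-\partial_{\mathbf n}U$ in $L^2(\Sigma)$.*

*Proof.* Green's formula on both subdomains gives $w_0-U=G^*(-\partial_{\mathbf n}U)$. As $U\in\Gamma=\ker G$, we get $w^*=U$ and $-\partial_{\mathbf n}U\in\Lambda$. The range of $G$ is dense, so this multiplier is unique. Apply Theorem 3.9. □

Here $G$ is compact, and convergence of $w_n$ alone would give convergence of the fluxes only in $H^{-1/2}(\Sigma)$.

## 5. A counterexample

We show that Theorem 3.6 does not extend to steps bounded away from zero, and that Theorem 3.9 does not extend to general convex sets.

**Example 5.1.** *Let $\rho\in(0,1]$. Take $\alpha_n=0$ for all $n$, and $\rho_n=\rho$ except at one suitable index, where $\rho_n=7/4$. There are SEPs in Hilbert spaces that satisfy the standing assumptions, have $\Lambda\neq\emptyset$, satisfy (3.1) with $\theta=7/8$, and show either of the following behaviours.*

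*(a) $E_3=\mathbb R^2$, and $\{\lambda_n\}$ has two distinct cluster points.*

*(b) $\Lambda=\{\lambda^\dagger\}$, and $\lambda_n$ converges to $\lambda^\dagger$ weakly but not in norm.*

*Proof.* We prescribe the orbit first and then build $C$ around it.

*The spaces.* Put $\gamma=\rho/100$, and choose $N$ with $(1-\rho/2)^N\le10^{-3}$. The exceptional step is $\rho_N=7/4$. Let $Y$ be a Hilbert space containing a unit vector $e$ and vectors $\varphi_n\perp e$, $n>N$, such that
$$\|\varphi_n\|\le1,\qquad\langle\varphi_n,\varphi_m\rangle\ge0,\qquad\langle\varphi_n,\varphi_{n+1}\rangle=0.$$
Let $X$ have the orthonormal basis $\{g_n,g_n':n\ge N\}$. Take $E_1=X\oplus Y$ and $E_3=Y$, and let $A$ be the orthogonal projection onto $Y$. Take $E_2=\mathbb R$, $Q=\{0\}$ and $B=0$, and suppress the second component, which is always zero. Then $\theta_n\le\rho_n/2\le7/8$. Set $w_0=e$.

*The orbit.* For $n\le N$ put $y_n=(1-\rho/2)^n$ and $v_n=0$. Let $\bar\rho_N=3/2$, and $\bar\rho_n=\rho$ for $n>N$. For $n\ge N$ define
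$$y_{n+1}=(1-\bar\rho_n/2+\gamma)y_n,\qquad t_n=\frac{\bar\rho_ny_n}{1-y_{n+1}},\qquad R_n=\frac{2\gamma y_n(1-y_{n+1})-2\omega_n}{2-t_n},$$
where $\omega_N=0$ and $\omega_n=\gamma y_n/10$ for $n>N$. For $n\ge N$ we then have
$$y_n/4\le y_{n+1}<y_n,\qquad t_n\le2y_n,\qquad0.8\gamma y_n\le R_n\le1.1\gamma y_n,$$
and $t_n\le2\rho y_n$ for $n>N$. For $n>N$ set
$$v_n=\sqrt{\omega_n}\,g_n-\sqrt{\omega_{n-1}}\,g_{n-1}+\gamma y_n\varphi_n+\zeta_ng_n',$$
with $\zeta_n\geq0$ chosen so that $\|v_n\|^2=R_{n-1}$. This is possible because the first three terms contribute at most $0.3\gamma y_{n-1}$ to $\|v_n\|^2$. For $n,m\ge N$,
$$\langle v_n,v_{n+1}\rangle=-\omega_n,\qquad\langle v_n,v_m\rangle\ge0\ \text{ if }|n-m|\ne1. \tag{5.1}$$

Put $w_n=y_ne+v_n$. Put $z_n=(1-\rho)y_ne$ for $n<N$, and
$$z_n=w_n-t_n(w_0-w_{n+1})=(1-\bar\rho_n)y_ne+v_n+t_nv_{n+1},\qquad n\ge N.$$

*The set $C$.* For $n\ge N$ let $\nu_n=w_n-\rho_nAw_n-z_n$. Explicitly,
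$$\nu_N=-\tfrac14y_Ne-t_Nv_{N+1},\qquad\nu_n=-t_nM_n\ \text{ with }\ M_n=v_{n+1}+\gamma(1-y_{n+1})\varphi_n\quad(n>N).$$
Define
$$C=\{v\in E_1:\langle\nu_n,v\rangle\le\langle\nu_n,z_n\rangle\text{ for all }n\ge N\}.$$
We claim that $\langle\nu_n,z_n\rangle>0$ for all $n\geq N$, and that $C$ contains the ray $[0,\infty)e$ and every $z_m$.

For the constraint with index $N$, we have $\langle\nu_N,e\rangle<0$ and
$$\langle\nu_N,z_N\rangle=y_N^2/8-t_N^2R_N\ge y_N^2/9.$$
For $m>N$, (5.1) gives $\langle\nu_N,z_m\rangle\le t_N\omega_{N+1}<y_N^2/9$.

For a constraint with index $n>N$, we have $M_n\perp e$ and
$$\langle M_n,z_n\rangle\le-\omega_n+t_nR_n+\gamma^2y_n\le-(1-22\rho y_n-10\gamma)\omega_n\le-(1-\rho/8)\omega_n.$$
Let $m\ge N$ and $m\ne n$. Then $\langle M_n,z_m\rangle\ge\langle v_{n+1},v_m+t_mv_{m+1}\rangle$. By (5.1), the right side is nonnegative unless $m\in\{n-1,n+1,n+2\}$. In those three cases it is at least $-t_{n-1}\omega_n$, $-t_{n+1}\omega_{n+1}$ and $-\omega_{n+1}=-(1-0.49\rho)\omega_n$, respectively. Each of these exceeds $-(1-\rho/8)\omega_n$, and the claim follows.

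Thus $\nu_n$ is normal to $C$ at $z_n$, and $z_n=\Pi_C(w_n-\rho_nAw_n)$ for $n\ge N$. The same formula holds for $n<N$, since there $w_n-\rho Aw_n=z_n\in C$.

*The hybrid step.* For $n<N$ we have $D_n=\{v:\langle e,v\rangle\le y_{n+1}\}\subset W_n$, so the algorithm produces $w_{n+1}$. For $n\ge N$, the definition of $R_n$ is equivalent to
$$t_n\|w_0-w_{n+1}\|^2=2\langle w_0-w_{n+1},w_n-w_{n+1}\rangle.$$
So $w_{n+1}$ lies on the boundary of $D_n$, whose outer normal is $w_n-z_n=t_n(w_0-w_{n+1})$. Hence $w_{n+1}=\Pi_{D_n}(w_0)$. Moreover,
$$\ell_n(w_{n+1})=-(1-y_n)(y_n-y_{n+1})+\omega_n+\|v_n\|^2<0.$$
This is clear for $n=N$. For $n>N$ it follows from $\omega_n+R_{n-1}\le0.045\rho y_n$ and $y_n-y_{n+1}=0.49\rho y_n$.

Therefore $\{w_n\}$ is the orbit of the algorithm, and (3.2) forces $a_n=0$ and $b_n=1/t_n$ for $n\ge N$. Consequently
$$\lambda_{n+1}=(1-y_{n+1})(e+\gamma\varphi_n),\qquad n>N. \tag{5.2}$$

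*The multipliers.* Since $0\in\Gamma\subset X$, we have $w^*=0$ and
$$\Lambda=\{\lambda\in Y:\langle\lambda-e,v\rangle\ge0\text{ for all }v\in C\}.$$
As $e\in C$, it follows that $\lambda^\dagger=e$.

For (a), take $Y=\mathbb R^2$, and let $\varphi_n$ alternate between $0$ and a unit vector $\varphi\perp e$. By (5.2), the cluster points are $e$ and $e+\gamma\varphi$.

For (b), let $\{e\}\cup\{\varphi_n\}$ be an orthonormal basis of $Y$. Each basis vector is orthogonal to all but finitely many $\nu_n$, and every constraint is strict at $0$. So $C$ contains small positive and negative multiples of each basis vector, and $\Lambda=\{e\}$. By (5.2), $\lambda_n\rightharpoonup e$ while $\|\lambda_n-e\|\to\gamma>0$. □

## 6. Conclusions

When a multiplier exists, Algorithm 3.1 recovers the one of least norm in two settings: in Banach spaces under Rule (R), and in Hilbert spaces with affine constraint sets and nonvanishing steps under (H). In both, the same recursion yields an asymptotic a posteriori error estimate. For general convex sets and nonvanishing steps the multipliers need not converge, although an error estimate remains valid under the hypotheses of Theorem 4.1. We leave open the largest range of unsafeguarded inertia for which the conclusion $\lambda_n\to\lambda^\dagger$ of Theorem 3.9 holds.
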